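# How Much Can an Optimal Signal Conceal? Dimension-Free Bounds for Moment Persuasion with Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the information withheld by a Bayesian persuader whose payoff is a non-linear function $W$ of the posterior mean of a state in $\mathbb R^L$. The Hessian of $W$ is assumed to have norm at most $\beta$ and, at each point, at most $q$ eigenvalues below some $\alpha>0$. The corresponding directions may change from point to point. We measure concealment by the receiver's mean squared error and obtain bounds that do not depend on $L$:

1. Under a Gaussian prior, every optimal design conceals at most the variance of the $q$ leading principal components, whatever $\alpha$ and $\beta$ are. This bound is attained.
2. Under any log-concave prior with covariance $\Sigma$, every optimal design conceals at most $q^2\|\Sigma\|$ times a constant depending only on $\beta/\alpha$. This bound uses the recent proof of the Kannan–Lovász–Simonovits conjecture.
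3. The order $q^2$ is attained by log-concave priors. Even for $q=1$, the second bound fails if the constant may not depend on $\beta/\alpha$, or if log-concavity is replaced by Gaussian concentration.

## 1 Introduction

We consider the persuasion problem of Kamenica and Gentzkow (2011) with a state $\omega\in\mathbb R^L$ and a payoff $W(a)$ that depends on the posterior mean $a$. A sender with a strictly convex $W$ discloses everything. How much does she hide when convexity fails in only a few of many directions?

Malamud, Cieslak and Schrimpf (2021), henceforth MCS, propose that the signs of the eigenvalues of the Hessian of $W$ govern the amount of information an optimal policy reveals. Under a non-degeneracy condition, they bound the Hausdorff dimension of the support of the policy by the number of non-negative eigenvalues. Dimension, however, is insensitive to scale. A fine finite partition has a zero-dimensional support and reveals almost everything, while a very noisy signal can have a full-dimensional support and reveal almost nothing.

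We link the Hessian to the receiver's loss, $E|\omega-a|^2$. Suppose that the Hessian has norm at most $\beta$ and at most $q$ eigenvalues below $\alpha>0$ at every point, and put $\kappa=\beta/\alpha$. Under a standard Gaussian prior, every optimal design has $E|\omega-a|^2\le q$ (Theorem 5). Thus no such payoff leads the sender to hide more than she would with a quadratic one.

Our main result covers all log-concave priors. If such a prior has covariance $\Sigma$, then *every* design satisfies
$$
E[W(a)]+\frac{\alpha}{4}E|\omega-a|^2\ \le\ E[W(\omega)]+C\alpha\kappa^2\log^2(2\kappa)\,q^2\|\Sigma\|,
$$
where $C$ is an absolute constant (Theorem 6 and Corollary 7). This is a Jensen inequality for functions with $q$ non-convex directions. It bounds both the gain from persuasion and the receiver's loss independently of the dimension. For fixed $\kappa$, the order $q^2$ cannot be improved (Theorem 8).

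The difficulty is that the non-convex directions move with $a$. If they were fixed, a bound of order $q$ would hold for every prior by a two-line argument. Because they move, the sender can choose, state by state, which directions to hide. Without log-concavity, one moving direction can make her hide an unbounded amount, even when the prior has dimension-free Gaussian concentration (Proposition 11).

The proof has three steps. First, some optimal design refines a signal whose posteriors are log-concave and at most $q$-dimensional. Second, such posteriors put enough mass near the set of induced actions that, by concentration of measure, a typical state lies close to that set. Third, a state close to *some* induced action contributes little to the sender's gain, even if it is pooled into a distant action.

The quadratic case is well understood. Tamura (2018) solves it for Gaussian priors, MCS extend his solution to elliptical priors, and Kramkov and Sîrbu (2023) prove existence and uniqueness of optimal maps for non-degenerate forms and priors with a density. For non-linear payoffs, the results we know of are qualitative. Malamud and Schrimpf (2021) study the geometry of supports and pools. Dworczak and Kolotilin (2024), Kleiner, Moldovanu, Strack and Whitmeyer (2024) and Wang (2026) describe how designs decompose along convex cells. We know of no earlier dimension-free bound on concealment for non-linear payoffs of this generality.

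Several tools are borrowed. The passage through finite designs and the notion of a $W$-monotone support come from MCS. Low-dimensional log-concave pieces obtained as limits of convex cells are central to the localization method (Lovász and Simonovits, 1993). Estimating their mass near a center is the idea behind waist inequalities (Gromov, 2003; Klartag, 2017). Our estimate uses the interpolation of McCann (1997). The theorem of Bizeul, Klartag and Lehec (2026) is used only to express a concentration constant through $\|\Sigma\|$.

## 2 The Model

### 2.1 Information Designs

The state $\omega\in\mathbb R^L$ has a prior $\mu_0$ with finite second moments and covariance matrix $\Sigma$. Let $\Omega$ be the closed convex hull of the support of $\mu_0$. The sender commits to a possibly randomized signal, and the receiver's action is the posterior mean. When the action is the posterior mean of $g(\omega)$, as in MCS, our assumptions refer to the law of $g(\omega)$.

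**Definition 1.** A *design* is a random vector $a$, defined jointly with $\omega$, such that $E[\omega\mid a]=a$. Its *gain* over full disclosure and its *concealed variance* are
$$
\mathcal G(a)=E[W(a)]-E[W(\omega)],\qquad \mathcal E(a)=E|\omega-a|^2 .
$$
A design is *optimal* if it maximizes $\mathcal G$.

A probability measure is *log-concave* if it has a density $e^{-V}$ on some affine subspace, with $V$ convex and valued in $(-\infty,\infty]$. Point masses are included. This class is closed under weak limits (Borell, 1974, 1975). A *log-concave prior* always means one with a density on $\mathbb R^L$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\log_+=\max(\log,0)$. The letter $C$ denotes absolute constants.

### 2.2 The Sender's Preferences

**Assumption 1.** $W$ is $C^2$ in a neighborhood of $\Omega$. There are numbers $0<\alpha\le\beta$ and an integer $1\le q\le L$ such that, at every $a\in\Omega$,

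- $\|D_{aa}W(a)\|\le\beta$;
- at most $q$ eigenvalues of $D_{aa}W(a)$, counted with multiplicity, are smaller than $\alpha$.

We set $\kappa=\beta/\alpha$. The second condition says that $D_{aa}W(a)\ge\alpha I$ on some subspace of codimension at most $q$, which may depend on $a$. Optimal designs exist: the laws of $(a,\omega)$ form a weakly compact set with uniformly integrable second moments, and $W$ grows at most quadratically.

Let $\ell_a(x)=W(a)+D_aW(a)(x-a)$ be the tangent plane at $a$. The cost of information transport of MCS is
$$
c(a,x)=W(x)-\ell_a(x).
$$
Since $E[\ell_a(\omega)]=E[W(a)]$, every design satisfies
$$
\mathcal G(a)=-E[c(a,\omega)]\ \le\ \tfrac{\beta}{2}\,\mathcal E(a). \tag{1}
$$

As a benchmark, suppose the subspace does not depend on $a$, and let $P$ project onto its orthogonal complement. Then $v^\top D_{aa}W\,v\ge\frac\alpha2|v|^2-4\beta\kappa|Pv|^2$. By Taylor's formula, $\mathcal G(a)+\frac\alpha4\mathcal E(a)\le2\beta\kappa q\|\Sigma\|$ for every prior. Sections 5 and 6 show that, once the subspace moves, neither the order $q$ nor the validity for all priors survives.

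## 3 The Structure of Optimal Pools

Optimal posteriors need not be log-concave, as bi-pooling shows in one dimension (Arieli, Babichenko, Smorodinsky and Yamashita, 2023). We therefore split the signal into two stages and control the first.

**Theorem 2.** *Let $\mu_0$ be a log-concave prior with compact support and density $e^{-V}$, and let Assumption 1 hold. There exist an optimal design $a$ and a random probability measure $\pi$ on $\Omega$ such that:*

1. *the conditional law of $\omega$ given $\pi$ is $\pi$, and $E[\omega\mid\pi,a]=a$;*
2. *almost surely, $\pi$ is log-concave and its support has dimension at most $q$;*
3. *the support $\Xi$ of $a$ is $W$-monotone, that is, $c(a_1,a_2)\ge0$ for all $a_1,a_2\in\Xi$;*
4. *if $V(x)-|x|^2/2$ is convex, then $\operatorname{Cov}(\pi)\le I$ almost surely.*

To prove it, we take an optimal design with $K$ messages and merge the messages whose actions share a tangent plane. The merged messages form a convex partition. As $K\to\infty$, the tangent planes come to lie above $W$ on their cells. The Hessian is therefore negative semi-definite along each limiting cell at the induced action, which bounds the dimension of the cell.

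Low dimension does not make a cell short. We show instead that a typical state is close to $\Xi$, although it may be far from its own action.

**Definition 3.** A number $r>0$ is a *$q$-concentration radius* of $\mu_0$ if every 1-Lipschitz $f:\mathbb R^L\to\mathbb R$ satisfies
$$
E\exp\Big(\frac qr\big(f(\omega)-E[f(\omega)]\big)\Big)\le e^q .
$$

**Proposition 4.** *In the setting of Theorem 2, let $r$ be a $q$-concentration radius of $\mu_0$. The design given by that theorem satisfies*
$$
\big(E[\operatorname{dist}(\omega,\Xi)^2]\big)^{1/2}\le r\Big(4+\log_+\frac{\sqrt{\mathcal E(a)}}r\Big), \tag{2}
$$
$$
\mathcal G(a)\le\frac32\,\beta r\sqrt{\mathcal E(a)}\,\Big(4+\log_+\frac{\sqrt{\mathcal E(a)}}r\Big). \tag{3}
$$

In (1), the gain may be quadratic in the size $\sqrt{\mathcal E(a)}$ of the pools. In (3), it is linear up to a logarithm. This improvement drives Theorem 6.

## 4 The Amount of Concealed Information

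We begin with priors that are at least as log-concave as a Gaussian.

**Theorem 5.** *Let Assumption 1 hold. Suppose that $\mu_0$ has density $e^{-V}$, where $V(x)-\frac12x^\top\Sigma_0^{-1}x$ is convex for a positive definite matrix $\Sigma_0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_L$. Then every optimal design satisfies*
$$
E\big[(\omega-a)^\top\Sigma_0^{-1}(\omega-a)\big]\le q,\qquad \mathcal E(a)\le\lambda_1+\dots+\lambda_q .
$$

Neither bound involves $\alpha$ or $\beta$, and both are attained. Take the prior $N(0,\Sigma_0)$ and, in its principal coordinates, $W(a)=\sum_{i>q}a_i^2-\sum_{i\le q}a_i^2$. It is then optimal to reveal exactly the last $L-q$ coordinates.

We now state the main result.

**Theorem 6.** *Let $\mu_0$ be a log-concave prior with $q$-concentration radius $r$, and let Assumption 1 hold. Then every design satisfies*
$$
\mathcal G(a)+\frac\alpha4\,\mathcal E(a)\ \le\ C\alpha\kappa^2\log^2(2\kappa)\,r^2 . \tag{4}
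$$

The proof gives the sender a small additional reward for concealment. If she already conceals much, this reward raises her gain in proportion to the concealed variance. By (3), so large a gain requires much larger pools. Repeating the argument with a summable sequence of rewards would produce pools of unbounded size.

To estimate $r$, we use the following theorem of Bizeul, Klartag and Lehec (2026, Theorem 1.1), which builds on work of Song and Zhang and settles the Kannan–Lovász–Simonovits conjecture. For every log-concave prior and every locally Lipschitz $f\in L^2(\mu_0)$,
$$
\operatorname{Var}(f(\omega))\le C\|\Sigma\|\,E|\nabla f(\omega)|^2. \tag{5}
$$

**Corollary 7.** *Let $\mu_0$ be a log-concave prior and let Assumption 1 hold. Then (4) holds with $q^2\|\Sigma\|$ in place of $r^2$. In particular, every design with $\mathcal G(a)\ge0$, and hence every optimal design, satisfies*
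$$
\mathcal E(a)\le C\kappa^2\log^2(2\kappa)\,q^2\|\Sigma\| .
$$
*Suppose in addition that*
$$
Ee^{\lambda(f(\omega)-E[f(\omega)])}\le e^{\sigma^2\lambda^2/2}\quad\text{for all 1-Lipschitz } f \text{ and all }\lambda>0. \tag{6}
$$
*Then $q^2\|\Sigma\|$ can be replaced by $q\sigma^2$.*

The uniform prior on $[0,1]^L$ satisfies (6) with $\sigma^2=1/(2\pi)$, because it is a $(2\pi)^{-1/2}$-Lipschitz image of the standard Gaussian.

To interpret the corollary, fix $\kappa$ and let $\Sigma=I$. An optimal design conceals a share $O(q^2/L)$ of the total variance and gains $O(\alpha q^2)$ over full disclosure. By (4) applied to the uninformative design, full disclosure gains at least $\alpha L/4-O(\alpha q^2)$ over silence. Thus, when $q^2/L\to0$, the receiver's share of unexplained variance vanishes, and full disclosure captures asymptotically all the value of communication.

## 5 Examples

The gap between $q$ in Theorem 5 and $q^2$ in Corollary 7 is real.

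**Theorem 8.** *There are absolute constants $\beta_0,c_0>0$ with the following property. For every $q\ge1$ there exist a dimension $L$, a log-concave prior with $\|\Sigma\|\le2$, and a payoff satisfying Assumption 1 with $\alpha=1$ and $\beta=\beta_0$, such that every optimal design has $\mathcal E(a)\ge c_0q^2$.*

In the construction, the state consists of many independent projects. Each has a size and a vector of order $q$ characteristics whose dispersion grows with the size. The sender earns a bonus if some very large project appears to have nearly average characteristics. She obtains it by hiding the characteristics of one very large project. Since the bonus is capped, only a bounded number of projects can make $W$ non-convex at any one point. The number of projects grows faster than exponentially in $q$.

The same family of priors shows that, in contrast with Theorem 5, the curvature ratio must enter Corollary 7.

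**Proposition 9.** *For every $A>0$ there exist a log-concave prior with $\|\Sigma\|\le2$ and a payoff satisfying Assumption 1 with $q=1$, $\alpha=2$ and some $\beta$, such that every optimal design has $\mathcal E(a)\ge A$.*

We do not claim that the factor $\kappa^2\log^2(2\kappa)$ is the best possible.

## 6 Beyond Log-Concave Priors

Theorem 6 extends to priors dominated by a multiple of a log-concave one.

**Corollary 10.** *Let $\mu_0$, $r$ and $W$ be as in Theorem 6, and let $\mu_1\le\Lambda\mu_0$ be another prior. Every design for $\mu_1$ satisfies (4) with the right-hand side multiplied by $\Lambda$.*

Indeed, write $\mu_0$ as a mixture in which $\mu_1$ has weight $1/\Lambda$. Use the given design on that component and disclose the state on the other. This is a design for $\mu_0$ whose gain and concealed variance are the original ones divided by $\Lambda$.

Concentration alone does not suffice, even for a cubic payoff.

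**Proposition 11.** *For every integer $m\ge2$ there exist a prior with a density, satisfying (6) with an absolute constant $\sigma$, and a cubic polynomial $W$ satisfying Assumption 1 with $q=1$, $\alpha=1/5$ and $\beta=3$, such that every optimal design has $\mathcal E(a)\ge m/500$.*

Here the state encodes a unit vector $u$, and the sender gains by revealing the line through $u$ while hiding its orientation. The resulting posteriors have no mass near their means. Log-concavity rules this out through Proposition 4.

# Appendix

## A The Structure of Optimal Pools: Proofs

**Proof of Theorem 2.** Let $v$ be the maximum of $E[W(a)]$ over all designs.

*Step 1: finite designs.* A design with $K$ messages is given by measurable functions $f_1,\dots,f_K:\Omega\to[0,1]$ that sum to one. Put $m_k=\int f_k\,d\mu_0$ and $a_k=m_k^{-1}\int xf_k\,d\mu_0$, discarding messages with $m_k=0$. Since $W$ is bounded and continuous on $\Omega$, the payoff $\sum_km_kW(a_k)$ is weak-* continuous in $(f_k)$. It therefore attains its maximum $v_K$.

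We have $v_K\to v$. To see this, partition $\Omega$ into finitely many sets of diameter at most $\eta$ and report only the set containing an optimal action. The posterior mean moves by at most $\eta$.

Fix a maximizer for each $K$. Suppose $f_k$ is changed to $f_k+h_k$, with new mass $m_k'>0$ and new mean $a_k'$. Then $m'_k(a_k'-a_k)=\int(x-a_k)h_k\,d\mu_0$, so Taylor's formula gives
$$
m_k'W(a_k')\ge\int\ell_{a_k}(f_k+h_k)\,d\mu_0-\frac{\beta}{2m_k'}\Big|\int(x-a_k)h_k\,d\mu_0\Big|^2. \tag{7}
$$
Move $\eta\mathbf 1_Bf_k$ from message $k$ to message $j$, where $B$ is a Borel set. By (7) and optimality, letting $\eta\downarrow0$ gives $\int_B(\ell_{a_j}-\ell_{a_k})f_k\,d\mu_0\le0$. Hence, with $p_K=\max_k\ell_{a_k}$,
$$
f_k=0\quad\mu_0\text{-a.e. outside the convex set } \Omega_k=\{x\in\Omega:\ell_{a_k}(x)=p_K(x)\}. \tag{8}
$$

*Step 2: the limit of $p_K$ dominates $W$.* The functions $p_K$ are uniformly bounded and uniformly Lipschitz on $\Omega$. Pass to a subsequence that converges uniformly to some $p$.

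Let $B\subset\Omega$ have positive measure and conditional mean $z_B$. For $0<\eta\le1/2$, move $\eta\mathbf 1_Bf_k$ from every message $k$ to one new message. Then $m_k'\ge m_k/2$, and (7) and (8) give
$$
v\ge v_K+\eta\Big(\mu_0(B)W(z_B)-\int_Bp_K\,d\mu_0\Big)-\beta\eta^2\operatorname{diam}(\Omega)^2 .
$$
Let $K\to\infty$ and then $\eta\downarrow0$. We obtain $\mu_0(B)W(z_B)\le\int_Bp\,d\mu_0$. Shrinking $B$ to a point yields $W\le p$ on $\Omega$.

*Step 3: the first stage.* If $\ell_{a_j}=\ell_{a_k}$, then $\Omega_j=\Omega_k$. Otherwise $\Omega_j\cap\Omega_k$ lies in a hyperplane and is $\mu_0$-null. When message $k$ is sent, put $a^K=a_k$ and $\pi^K=\mu_0(\,\cdot\mid\Omega_k)$.

By (8), the conditional law of $\omega$ given $\pi^K$ is $\pi^K$. Both $\pi^K$ and $a^K$ are functions of the message, so $E[\omega\mid\pi^K,a^K]=a^K$. Each $\pi^K$ is log-concave. If $V(x)-|x|^2/2$ is convex, the inequality of Brascamp and Lieb (1976) gives $\operatorname{Cov}(\pi^K)\le I$. Finally, $a_k\in\Omega_k$ by convexity, so
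$$
\ell_{a^K}\le p_K\ \text{on }\Omega,\qquad\int(p_K-\ell_{a^K})\,d\pi^K=0,\qquad p_K(a^K)=W(a^K). \tag{9}
$$

*Step 4: passage to the limit.* The triples $(\pi^K,a^K,\omega)$ take values in the compact space $\Delta(\Omega)\times\Omega\times\Omega$, where $\Delta(\Omega)$ is the set of probability measures on $\Omega$. Along a further subsequence they converge in law to some $(\pi,a,\omega)$. For continuous $\phi,\psi,g$, the identities
$$
E\Big[\phi(\pi^K)\Big(g(\omega)-\int g\,d\pi^K\Big)\Big]=0,\qquad E\big[\psi(\pi^K,a^K)(\omega-a^K)\big]=0
$$
pass to the limit. This proves item 1. Also $E[W(a)]=\lim v_K=v$, so $a$ is optimal. Log-concavity and the covariance bound are closed conditions, which gives item 4 and the first half of item 2.

Since $p_K\to p$ uniformly, the three relations in (9) hold almost surely with $(\pi,a,p)$ in place of $(\pi^K,a^K,p_K)$. By continuity, the first and third hold at every point of $\Xi$. Thus $\ell_{a_1}(a_2)\le p(a_2)=W(a_2)$ for $a_1,a_2\in\Xi$, which is item 3.

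It remains to bound the dimension of the support $F$ of $\pi$. The first two relations give $p=\ell_a$ on $F$, so $W\le\ell_a$ on $F$ by Step 2. The set $F$ is convex, and $\pi$ gives no mass to its relative boundary. Conditionally on $(\pi,a)$, the state therefore lies in the relative interior of $F$, and so does its mean $a$. Hence $W-\ell_a$ has a maximum over $F$ at the relative interior point $a$. It follows that $D_{aa}W(a)$ is negative semi-definite on the subspace parallel to $F$. Assumption 1 now gives $\dim F\le q$. Q.E.D.

The next lemma shows that a low-dimensional log-concave posterior puts substantial mass near the actions it induces.

**Lemma 12.** *Let $\pi$ be log-concave with compact support of dimension $d$. Let $\omega\sim\pi$ and $E[\omega\mid a]=a$. Suppose that $a$ lies almost surely in a closed set $\Xi$, and put $\delta=\operatorname{dist}(\cdot,\Xi)$. Then, for $\lambda>0$ and $0<t\le1$,*
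$$
\log\int e^{-\lambda\delta}\,d\pi\ \ge\ d\log t-\lambda t\,\big(E|\omega-a|^2\big)^{1/2}.
$$

**Proof.** The case $d=0$ is trivial. Otherwise, identify the affine hull of the support with $\mathbb R^d$, and let $e^{-U}$ be the density of $\pi$. This density is bounded and compactly supported, so $U$ is bounded below and $\pi$-integrable.

By Brenier (1991), there is a Borel map $T$, monotone on a Borel set $X$ of full $\pi$-measure, such that $T(\omega)$ has the law of $a$ and $E|\omega-T(\omega)|^2\le E|\omega-a|^2$. Put $\Phi(x)=tx+(1-t)T(x)$. Monotonicity gives $|\Phi(x)-\Phi(x')|\ge t|x-x'|$ on $X$. Thus $\Phi$ has a $t^{-1}$-Lipschitz inverse, and
$$
\int g(y)\,dy\ge t^d\int_Xg(\Phi(x))\,dx
$$
for every Borel $g\ge0$. Take $g=e^{-\lambda\delta-U}$ and apply Jensen's inequality:
$$
\log\int e^{-\lambda\delta}d\pi\ge d\log t-\lambda E[\delta(\Phi(\omega))]+E[U(\omega)]-E[U(\Phi(\omega))].
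$$
Since $T(\omega)\in\Xi$, we have $\delta(\Phi(\omega))\le t|\omega-T(\omega)|$. By convexity of $U$ and $E[\omega\mid a]=a$,
$$
E[U(\Phi(\omega))]\le tE[U(\omega)]+(1-t)E[U(a)]\le E[U(\omega)].
$$
The claim follows from the Cauchy–Schwarz inequality. Q.E.D.

**Proof of Proposition 4.** Write $\mathcal E=\mathcal E(a)$, $\delta=\operatorname{dist}(\cdot,\Xi)$ and $\bar\delta=E[\delta(\omega)]$. By items 1 and 2 of Theorem 2, Lemma 12 applies conditionally on $\pi$. Concavity of the logarithm and of the square root then gives
$$
\log E e^{-\lambda\delta(\omega)}\ge E\log\int e^{-\lambda\delta}d\pi\ge q\log t-\lambda t\sqrt{\mathcal E}.
$$
Take $\lambda=q/r$. By Definition 3 applied to $-\delta$, the left-hand side is at most $q-\lambda\bar\delta$. Hence $\bar\delta\le t\sqrt{\mathcal E}+r(1-\log t)$. Choosing $t=\min(1,r/\sqrt{\mathcal E})$ gives
$$
\bar\delta\le r\big(2+\log_+(\sqrt{\mathcal E}/r)\big).
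$$
Since $q\ge1$, Definition 3 and Jensen's inequality give $Ee^{(\delta(\omega)-\bar\delta)/r}\le e$. As $\max(x,0)^2\le e^x$, the positive part of $\delta(\omega)-\bar\delta$ has $L^2$ norm at most $2r$. This proves (2).

For (3), let $b$ be a point of $\Xi$ nearest to $\omega$. The function $c(a,\cdot)$ has Hessian bounded by $\beta$, and its gradient at $\omega$ has norm at most $\beta|\omega-a|$. Also $\delta(\omega)\le|\omega-a|$. By $W$-monotonicity of $\Xi$,
$$
0\le c(a,b)\le c(a,\omega)+\beta|\omega-a|\,\delta(\omega)+\tfrac\beta2\delta(\omega)^2\le c(a,\omega)+\tfrac32\beta|\omega-a|\,\delta(\omega).
$$
Take expectations and use the identity in (1), the Cauchy–Schwarz inequality and (2). Q.E.D.

## B The Amount of Concealed Information: Proofs

For $0\le\varepsilon<\alpha$, let $W_\varepsilon(a)=W(a)-\frac\varepsilon2|a|^2$. This payoff satisfies Assumption 1 with the same $q$ and with constants $\alpha-\varepsilon$ and $2\beta$. Since $E|\omega|^2-E|a|^2=\mathcal E(a)$, the maximal gain under $W_\varepsilon$ is
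$$
\Gamma(\varepsilon)=\max_a\Big\{\mathcal G(a)+\frac\varepsilon2\mathcal E(a)\Big\}\ge0 .
$$
The following lemma reduces both theorems to compact supports.

**Lemma 13.** *Let $B_n$ be the centered ball of radius $n$, and let $\Gamma_n$ be the function $\Gamma$ for the prior $\mu_n=\mu_0(\,\cdot\mid B_n)$. Then $\Gamma_n(\varepsilon)\to\Gamma(\varepsilon)$. If $r$ is a $q$-concentration radius of $\mu_0$, then $4r$ is one of $\mu_n$ for all large $n$.*

**Proof.** Use an optimal design for $\mu_n$ on $B_n$ and disclose the state elsewhere. This gives $\Gamma(\varepsilon)\ge\mu_0(B_n)\Gamma_n(\varepsilon)$.

Conversely, let $a$ be a design for $\mu_0$ and put $a^n=E[\omega\mid a,\mathbf 1_{B_n}(\omega)]$. Conditionally on $\omega\in B_n$, this is a design for $\mu_n$. On that event it equals $E[\omega\mathbf 1_{B_n}(\omega)\mid a]/P(\omega\in B_n\mid a)$, so $a^n\to a$ almost surely. The variables $|a^n|^2$ are uniformly integrable, so the convergence also holds in $L^2$. Since $W_\varepsilon$ has a Lipschitz gradient on $\Omega$, the gains converge. Hence $\liminf\Gamma_n(\varepsilon)\ge\Gamma(\varepsilon)$.

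Now suppose $\mu_0(B_n)\ge1/e$, and let $f$ be 1-Lipschitz with $\int f\,d\mu_0=0$. Then $\int e^{\pm qf/r}d\mu_n\le e^{2q}$. Jensen's inequality gives $|\int f\,d\mu_n|\le2r$. Therefore $\int\exp\big(\frac qr(f-\int f\,d\mu_n)\big)d\mu_n\le e^{4q}$. Applying Jensen's inequality to the fourth root completes the proof. Q.E.D.

**Proof of Theorem 5.** An invertible linear change of variables preserves Assumption 1 with the same $q$. For the first bound we may therefore take $\Sigma_0=I$. Fix $0<\varepsilon<\alpha$.

If $\Omega$ is compact, apply Theorem 2 to $W_\varepsilon$ and call the resulting pair $(a^\varepsilon,\pi)$. The matrix $\operatorname{Cov}(\pi)$ has rank at most $q$ and is at most $I$. By item 1,
$$
\mathcal E(a^\varepsilon)\le E[\operatorname{tr}\operatorname{Cov}(\pi)]\le q .
$$
Hence $\Gamma(\varepsilon)\le\Gamma(0)+\varepsilon q/2$. The hypothesis on $V$ is inherited by each $\mu_n$, so Lemma 13 extends this inequality to non-compact $\Omega$.

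If $a$ is any optimal design for $W$, then $\Gamma(0)+\frac\varepsilon2\mathcal E(a)\le\Gamma(\varepsilon)$. Thus $\mathcal E(a)\le q$, which is the first bound.

In the original coordinates, put $Q=\Sigma_0^{-1/2}\operatorname{Cov}(\omega-a)\,\Sigma_0^{-1/2}$. We have shown that $\operatorname{tr}Q\le q$. The Brascamp–Lieb inequality gives $\operatorname{Cov}(\omega-a)\le\Sigma\le\Sigma_0$, so $0\le Q\le I$. Therefore $\mathcal E(a)=\operatorname{tr}(\Sigma_0Q)\le\lambda_1+\dots+\lambda_q$. Q.E.D.

**Proof of Theorem 6.** We must bound $\Gamma(\alpha/2)$. By Lemma 13 we may assume that $\Omega$ is compact.

For $j\ge1$, put $\varepsilon_j=\alpha(1-2^{-j})$. Let $a^j$ be the design that Theorem 2 gives for $W_{\varepsilon_j}$, and set $x_j=\sqrt{\mathcal E(a^j)}/r$. Applying (3) with $2\beta$ in place of $\beta$ gives
$$
\Gamma(\varepsilon_j)\le3\beta r^2x_j(4+\log_+x_j). \tag{10}
$$
Using $a^j$ under the payoff $W_{\varepsilon_{j+1}}$ gives
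$$
\Gamma(\varepsilon_{j+1})\ge\Gamma(\varepsilon_j)+\tfrac12(\varepsilon_{j+1}-\varepsilon_j)r^2x_j^2\ge\alpha2^{-j-2}r^2x_j^2 .
$$
Combining this with (10) at index $j+1$, we get
$$
x_j^2\le12\kappa\,2^jx_{j+1}(4+\log_+x_{j+1}). \tag{11}
$$

The sequence $(x_j)$ is bounded by $\operatorname{diam}(\Omega)/r$. Hence $M=\max_j4^{-j}x_j$ is attained at some index $j$. If $M=0$, then (10) gives $\Gamma(\alpha/2)=0$. Otherwise $x_{j+1}\le4x_j=4^{j+1}M$, and (11) yields
$$
M\le48\kappa\,2^{-j}\big(4+(j+1)\log4+\log_+M\big)\le24\kappa\,(7+\log_+M).
$$
It follows that $M\le C\kappa\log(2\kappa)$. Finally, $\varepsilon_1=\alpha/2$ and $x_1\le4M$, so (10) gives
$$
\Gamma(\alpha/2)\le C\beta\kappa\log^2(2\kappa)\,r^2.
$$
This is (4). Q.E.D.

**Proof of Corollary 7.** We use the standard iteration of Aida and Stroock (1994). Let $s^2=C\|\Sigma\|$ be the constant in (5). For a bounded 1-Lipschitz $f$ with mean zero, put $Z(\lambda)=Ee^{\lambda f(\omega)}$. Applying (5) to $e^{\lambda f/2}$ gives
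$$
(1-\lambda^2s^2/4)\,Z(\lambda)\le Z(\lambda/2)^2.
$$
Iterate from $\lambda=1/s$. Since $2^k\log Z(2^{-k}/s)\to0$,
$$
\log Z(1/s)\le-\sum_{k\ge0}2^k\log(1-4^{-k-1})\le\tfrac23 .
$$
Truncation and Fatou's lemma extend this to unbounded $f$. Thus $r=qs$ is a $q$-concentration radius. Under (6), so is $r=\sigma\sqrt{q/2}$. Now apply Theorem 6. Q.E.D.

## C Examples: Proofs

Theorem 8 and Proposition 9 use the same family of priors. Fix an integer $m\ge1$ and a number $T\ge0$, and put $\rho(y)=(m+y)/\sqrt m$. A *project* is a vector $(x,y)\in\mathbb R^m\times\mathbb R$ with density proportional to $e^{-2y}$ on the convex set
$$
\{0\le y\le T+1,\ |x|\le\rho(y)\}.
$$
This law is log-concave. Given $y$, the vector $x$ is uniform on the ball of radius $\rho(y)$.

The density $h$ of $y$ is proportional to $e^{-2y}(m+y)^m$, so $-2\le(\log h)'\le-1$ on $[0,T+1]$. The upper bound shows that $y$ is stochastically dominated by a standard exponential variable. Hence $E[y]\le1$ and $E[y^2]\le2$. Each coordinate of $x$ has variance
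$$
\frac{E[\rho(y)^2]}{m+2}\le\frac{m^2+2m+2}{m(m+2)}\le2 .
$$
By symmetry, the covariance matrix of a project is diagonal.

Let $\theta=P(y\ge T)$. Then $\theta\ge h(T+1)$, and the lower bound on $(\log h)'$ gives $h(y)\le\theta e^{2(T+1-y)}$. Therefore
$$
P(y\ge T-s)\le\tfrac12\theta e^{2s+2}\qquad(s\ge0). \tag{12}
$$
Let the state consist of $N=\lceil1/\theta\rceil$ independent projects $(x_j,y_j)$. The prior is log-concave, has compact support, and satisfies $\|\Sigma\|\le2$.

**Proof of Theorem 8.** Let $m\ge100$, $R=m/10$ and $T=R\sqrt m-m$, so that $\rho(T)=R$.

*Step 1: the payoff.* Fix smooth functions $\phi,\psi:\mathbb R\to[0,1]$ such that $\phi(0)=1$, $\phi=0$ on $[1/4,\infty)$, $\psi=0$ on $(-\infty,-1]$ and $\psi=1$ on $[0,\infty)$. Put $b(x,y)=\phi(|x|^2)\psi(y)$. The gradient and Hessian of $b$ are bounded in norm by a constant $B\ge1$ that does not depend on $m$. For $a=(x_j,y_j)_{j\le N}$, define
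$$
b_j=b\Big(\frac{x_j}R,\frac{y_j-T}R\Big),\qquad S(a)=\sum_jb_j^3,\qquad W(a)=|a|^2+10R^2\chi(S(a)),
$$
where $\chi(s)=1-\max(1-s,0)^3$. The function $\chi$ is $C^2$, with $|\chi'|\le3$ and $|\chi''|\le6$ on $[0,\infty)$.

*Step 2: its Hessian.* Where $S\ge1$, we have $D_{aa}W=2I$. Where $S<1$,
$$
D_{aa}W=2I+10\chi''(S)\,vv^\top+10\chi'(S)\operatorname{diag}(H_1,\dots,H_N).
$$
Here $v=R\nabla S$ satisfies $|v|^2\le9B^2\sum_jb_j^4\le9B^2$. The block $H_j$ is the Hessian of $b^3$ at the rescaled $j$th project, so $\|H_j\|\le9B^2b_j$. Thus $\|D_{aa}W\|\le\beta_0:=2+810B^2$.

Since $S<1$, fewer than $J=(270B^2)^3$ indices satisfy $270B^2b_j>1$. On the subspace orthogonal to $v$ and to the coordinates of those projects, $D_{aa}W\ge I$. This subspace has codimension at most $1+J(m+1)\le3Jm$. Hence Assumption 1 holds with $\alpha=1$ and $\beta=\beta_0$ whenever $3Jm\le q\le L$.

*Step 3: full disclosure rarely earns the bonus.* The event $b_j>0$ requires $y_j>T-R$ and $|x_j|<R/2$. For $y_j>T-R$ we have $\rho(y_j)\ge0.9R$. By (12) and $N\le2/\theta$,
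$$
E[\chi(S(\omega))]\le N\cdot\tfrac12\theta e^{2R+2}(5/9)^m\le e^{m/5+2}(5/9)^m<0.1 .
$$

*Step 4: a profitable design.* If some $y_j\ge T$, hide $x_j$ for the first such $j$ and disclose everything else. Otherwise disclose the state. The first event has probability at least $1-1/e>0.6$. On it, the posterior mean of $x_j$ is zero, so $\chi(S(a))=1$. The concealed variance is at most $\rho(T+1)^2\le4R^2$. The gain is therefore at least
$$
10R^2(0.6-0.1)-4R^2=R^2 .
$$
By (1), every optimal design has $\mathcal E(a)\ge2R^2/\beta_0=m^2/(50\beta_0)$.

For $q\ge300J$, take $m=\lfloor q/(3J)\rfloor$. If needed to ensure $L\ge q$, append independent uniform coordinates on $[0,1]$ that enter $W$ only through $|a|^2$. For $q<300J$, the standard Gaussian example following Theorem 5 gives $\mathcal E(a)=q\ge q^2/(300J)$. Q.E.D.

**Proof of Proposition 9.** Take $m=1$ and $T$ large. Write the state as $(x,y)\in\mathbb R^N\times\mathbb R^N$. The sets
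$$
A_j=\{y\in[0,T+1]^N:\ y_j\ge T,\ y_k\le T-1\text{ for all }k\ne j\}
$$
are compact and disjoint. Choose smooth functions $\psi_j:\mathbb R^N\to[0,1]$ with disjoint supports and $\psi_j=1$ on $A_j$. Let
$$
W(x,y)=|x|^2-2\sum_j\psi_j(y)x_j^2+M|y|^2 .
$$
Near any point, at most one term of the sum is non-zero, say the $j$th. Since $\Omega$ is compact, we can take $M$ so large that the second derivative of $W$ in any direction $(\xi,\eta)$ is at least $2|\xi|^2-5\xi_j^2+2|\eta|^2$. Then Assumption 1 holds with $q=1$, $\alpha=2$ and some $\beta$. Moreover $D_{aa}W\ge-3I$, so $\mathcal G(a)\le\frac32\mathcal E(a)$ for every design.

Hide $x_j$ when $y\in A_j$ and disclose everything else. The gain is
$$
\sum_jE[x_j^2\mathbf 1_{A_j}(y)]\ge\frac{T^2}3\,N\theta\,(1-28\theta)^{N-1}\ge\frac{T^2}3(1-28\theta)^{1/\theta},
$$
where we used (12) with $s=1$. As $T\to\infty$, we have $\theta\le e^{-T}\to0$, so this gain tends to infinity. So does the concealed variance of every optimal design. Q.E.D.

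**Proof of Proposition 11.** Give the symmetric $m\times m$ matrices the Frobenius norm. Let $u$ be uniform on the unit sphere of $\mathbb R^m$, and first consider the state
$$
\omega=(A,y)=\big(\sqrt m\,uu^\top,\ \sqrt m\,u/12\big).
$$
It is a $3\sqrt m$-Lipschitz function of $u$. Concentration on the sphere (Ledoux, 2001) gives (6) with an absolute constant $\sigma$.

On $\Omega$, the matrix $A/\sqrt m$ is positive semi-definite with trace one, and $|y|\le\sqrt m/12$. Let
$$
W(A,y)=|A|^2+|y|^2-\frac3{2\sqrt m}\,y^\top Ay .
$$
Its second derivative in the direction $(H,v)$ is
$$
2|H|^2+2|v|^2-\frac3{\sqrt m}v^\top Av-\frac6{\sqrt m}y^\top Hv .
$$
The last term is at most $\frac14(|H|^2+|v|^2)$ in absolute value, so the Hessian has norm at most $9/4$. If $v$ is orthogonal to a leading eigenvector of $A$, then $v^\top Av\le\sqrt m\,|v|^2/2$. The Hessian is thus at least $\frac14I$ on a subspace of codimension one.

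Disclose $A$ alone. By the symmetry $u\mapsto-u$, the posterior mean is $(A,0)$, and the gain is $|y|^2/2=m/288$.

To obtain a density, add to the state an independent vector uniform on a centered ball of small radius $\eta$. The same signal induces the same posterior mean. By Hoeffding's lemma, $\sigma^2$ increases by at most $\eta^2$. For small $\eta$, continuity gives Assumption 1 with $q=1$, $\alpha=1/5$ and $\beta=3$, and a gain of at least $m/300$. By (1), every optimal design has $\mathcal E(a)\ge m/450$. Q.E.D.
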